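# A Complexity Gap for Monotone One-Step Variants of $\mathcal{ALC}$ under Category Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Category semantics presents the description logic $\mathcal{ALC}$ as a list of laws that can be weakened separately. We study all logics given by the Boolean laws, duality and monotonicity of restrictions, and finitely many one-step laws, each about a single role and imposed on every role. We prove that concept satisfiability with general TBoxes falls into one of two cases. Either the logic has polynomial-size models and the problem is in NP, or it needs models of size $n^{\Omega(\log n)}$ and the problem is hard for $\mathrm{DTIME}(n^{O(\log n)})$, already with two roles. Unless that class is contained in PSPACE, every such logic with a polynomial-space reasoner is therefore in NP.

## 1 Introduction

Concept satisfiability in $\mathcal{ALC}$ with general TBoxes is EXPTIME-complete [16]. Lower complexity is usually obtained by restricting the syntax. Brieulle, Le Duc and Vaillant [3] keep the syntax and weaken the semantics. They treat concepts as objects and subsumptions as arrows, and remove the property responsible for the arrow

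$$\exists R.C\sqcap\forall R.D\longrightarrow\exists R.(C\sqcap D).\tag{1}$$

The resulting logic is called $\mathcal{ALC}_{\overline\forall}$. Their aim is to reason in polynomial space while losing as little of $\mathcal{ALC}$ as possible.

**Example 1.** Consider the TBox

$$\mathsf{Trial}\sqsubseteq\exists\mathsf{enrols}.\mathsf{Patient}\sqcap\forall\mathsf{enrols}.\mathsf{Adult}\sqcap\forall\mathsf{enrols}.\mathsf{Untreated},$$
$$\mathsf{Patient}\sqcap\mathsf{Adult}\sqcap\mathsf{Untreated}\sqsubseteq\bot .$$

The concept $\mathsf{Trial}$ is unsatisfiable in $\mathcal{ALC}$. It is satisfiable in $\mathcal{ALC}_{\overline\forall}$, which compares only two fillers at a time. Allowing all comparisons of three fillers restores (1), and with it all of $\mathcal{ALC}$. One can, however, allow them under side conditions, or weaken the conclusion of (1), in infinitely many ways.

Which of these choices admit reasoning in polynomial space? We answer this for every finite set of *one-step laws* that includes monotonicity. A one-step law relates restrictions on a single role and has no nested restrictions. It need not be Horn, nor valid in $\mathcal{ALC}$.

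The deciding invariant is the *width* of the laws, which measures how many fillers can matter jointly.

- If the width is finite, the logic has polynomial-size models and satisfiability is in NP (Theorem 1).
- If the width is infinite, models of size $n^{\Omega(\log n)}$ are needed and satisfiability is hard for $\mathrm{DTIME}(n^{O(\log n)})$. Both statements use two roles (Theorem 2).

So if $\mathrm{DTIME}(n^{O(\log n)})\not\subseteq\mathrm{PSPACE}$, the logics of this family in PSPACE are exactly those in NP.

Small models do not directly give the NP bound. An element of a model with $N$ elements assigns truth values to $2^N$ possible fillers, so guessing a model only gives NEXPTIME. The main work is to show that polynomially many truth values suffice, whatever the laws are.

Section 2 discusses earlier work. Section 3 introduces laws, models and width. Sections 4 and 5 prove the two theorems.

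## 2 Related Work

Category semantics was used to define $\mathcal{ALC}_{\overline\forall}$ in [3] and a tractable logic in [10]. In modal terms, $\mathcal{ALC}_{\overline\forall}$ is a monotone logic. Vardi [20] proved NP bounds for several such logics. For the basic monotone logic, the bound is known to persist under global assumptions, by Shkatov and Van Alten [19] and by Hausmann and Schröder [6]. We therefore claim no novelty for the NP bound on $\mathcal{ALC}_{\overline\forall}$ itself.

One-step laws are the rank-1 rules of coalgebraic modal logic. Their finite model property goes back to Lewis [11]. Lemmas 1 and 2 are versions of results in [11, 17], included to fix our format. Schröder and Pattinson obtain general upper bounds from tractable resolution-closed rule sets [18], or from small one-step models with short representations [13]. Kupke, Pattinson and Schröder [9] treat global assumptions, given a complexity bound for one-step satisfiability. These hypotheses are verified separately for each logic. Here short certificates follow from the existence of small models alone.

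Complexity classifications are known for modal logics of Horn-definable classes of Kripke frames [7, 12]. All those logics satisfy (1). Our notion of width is inspired by near-unanimity and few subpowers in universal algebra [1, 2], although we use no result of that theory.

## 3 Syntax and semantics of one-step variants of $\mathcal{ALC}$

Concepts and TBoxes are those of $\mathcal{ALC}$, over infinitely many concept names and at least two role names. The letter $Q$ ranges over $\{\exists,\forall\}$, and $\bar Q$ is the other quantifier. We identify sets with their characteristic functions, and write $X+x$ and $X-x$ for $X\cup\{x\}$ and $X\setminus\{x\}$.

**Definition 1 (Laws).** A *law* consists of a finite set $V$ of variables, a quantifier $Q_v$ for each $v\in V$, and a set of nonempty subsets of $V$ called *edges*. It stands for the rule

$$\mathop{\sqcap}_{v\in e}C_v\longrightarrow\bot\ \text{ for every edge }e\quad\Longrightarrow\quad\mathop{\sqcap}_{v\in V}Q_vR.C_v\longrightarrow\bot .$$

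The *monotonicity law* (M) has two variables, with quantifiers $\exists$ and $\forall$, forming one edge.

Throughout, $\Lambda$ is a fixed finite set of laws containing (M), and $r\ge2$ bounds the number of variables in a law.

**Definition 2 (Category semantics).** For a TBox $\mathcal O$, the category $\mathscr C_\Lambda\langle\mathcal O\rangle$ is the least preorder $\longrightarrow$ on concepts that contains $\mathcal O$, obeys the laws of Boolean algebra, has the arrows $\neg QR.C\rightleftarrows\bar QR.\neg C$, and is closed under the laws of $\Lambda$ for every role $R$. A concept $C_0$ is *satisfiable* in $\mathcal{ALC}_\Lambda$ with respect to $\mathcal O$ if there is no arrow $C_0\longrightarrow\bot$.

By (M), $C\longrightarrow D$ implies $QR.C\longrightarrow QR.D$. This makes the format of Definition 1 fully general.

**Lemma 1.** *Consider an arrow scheme between Boolean combinations of restrictions $QR.t$ on one role $R$, where the $t$ are Boolean terms in concept variables. Given (M), it is equivalent to a finite set of laws.*

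*Proof.* Disjunctive normal form reduces the scheme to finitely many schemes $\mathop{\sqcap}_vQ_vR.t_v\longrightarrow\bot$. For each of them, take as edges the sets $e$ for which $\mathop{\sqcap}_{v\in e}t_v$ is propositionally unsatisfiable. This law implies the scheme.

Conversely, let $(C_v)$ satisfy the premises of the law. For $u\subseteq V$, put $a_u=\mathop{\sqcap}_{v\in u}C_v\sqcap\mathop{\sqcap}_{v\notin u}\neg C_v$. If $u$ is an edge, then $a_u\longrightarrow\bot$. Otherwise choose a truth assignment $\alpha_u$ satisfying all $t_v$ with $v\in u$. Substitute for each concept variable the disjunction of those $a_u$ for which $\alpha_u$ makes it true. Then $C_v\longrightarrow t_v$ for all $v$, and monotonicity gives the conclusion. ∎

**Definition 3 (Valuations and models).** A *literal* on a nonempty set $S$ is a pair $(Q,X)$ with $X\subseteq S$. Its *opposite* is $(\bar Q,S\setminus X)$. An *instance* of a law is a family $(Q_v,X_v)_{v\in V}$ with $\bigcap_{v\in e}X_v=\emptyset$ for every edge $e$. A *valuation* is a set of literals that contains exactly one of any two opposites and contains no instance of a law of $\Lambda$. Valuations on a Boolean algebra of subsets of $S$ are defined likewise.

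An *interpretation* $\mathcal I$ has a finite nonempty domain $\Delta$, a subset of $\Delta$ for each concept name, and a valuation $f_{d,R}$ on $\Delta$ for each element $d$ and role $R$. Boolean constructors are interpreted as usual, and $d\in(QR.C)^{\mathcal I}$ iff $(Q,C^{\mathcal I})\in f_{d,R}$. It is a *model* of $\langle C_0,\mathcal O\rangle$ if it satisfies $\mathcal O$ and $C_0^{\mathcal I}\ne\emptyset$.

By (M), valuations are closed under enlarging the set of a literal. The *image* of a valuation $f$ under a map $\pi:S\to S'$ is the valuation $\{(Q,X):(Q,\pi^{-1}X)\in f\}$.

**Lemma 2.** *$C_0$ is satisfiable with respect to $\mathcal O$ iff $\langle C_0,\mathcal O\rangle$ has a model.*

*Proof.* "$\Longleftarrow$". In a model, the relation $C^{\mathcal I}\subseteq D^{\mathcal I}$ has all the closure properties of Definition 2.

"$\Longrightarrow$". Concepts modulo $\rightleftarrows$ form a Boolean algebra $B$ in which $C_0\neq\bot$. Let $\Delta$ be the set of atoms of the finite subalgebra generated by the subconcepts of the input. For $d\in\Delta$, choose an ultrafilter $\mathcal U_d\ni d$ of $B$ and put

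$$f_{d,R}=\{(Q,X):QR.\textstyle\bigsqcup X\in\mathcal U_d\}.$$

This is a valuation by Definition 2. Interpret each concept name by the atoms below it. By induction, every subconcept is interpreted by the atoms below it, so we have a model. ∎

**Definition 4 (Width).** A *demand* is a finite family $P=(Q_p,X_p)_{p\in J}$ of literals on a finite nonempty set. It is *solvable* if some valuation contains it. A *face* of $P$ is a set of indices whose sets $X_p$ have a common point.

For $k\ge1$, $\Lambda$ has *width at most $k$* if the following holds for all demands $P,P'$ with the same indices and quantifiers, possibly on different sets. If $P$ is solvable and every face of $P$ of size at most $k$ is a face of $P'$, then $P'$ is solvable. If there is no such $k$, the width is *infinite*.

**Example 2.** The logic $\mathcal{ALC}_{\overline\forall}$ corresponds to (M) together with $\exists R.\bot\longrightarrow\bot$. Both follow from the properties derived in [3]. Conversely, the role objects $R_{(\exists R.C)}$ of [3] can be interpreted in any model of these laws. The domain is $\exists R.C$, the codomain is $C$ if that domain is nonempty and $\bot$ otherwise, and $R$ is treated as $R_{(\exists R.\top)}$.

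Here a demand is solvable iff each of its $\exists$-sets is nonempty and meets each of its $\forall$-sets. For sufficiency, make $(\exists,X)$ true exactly when $X$ contains an $\exists$-set. So the width is at most $2$.

Adding (1) gives $\mathcal{ALC}$, whose width is infinite. On $S=\{0,\dots,k\}$, the demand consisting of $(\exists,S)$ and all $(\forall,S-i)$ is unsolvable. Yet any $k$ of its sets meet, and the same quantifiers with all sets full form a solvable demand.

## 4 Reasoning under laws of finite width

In this section $\Lambda$ has width at most $k$.

**Lemma 3 (Small models).** *A satisfiable input of size $n$ has a model with $O(n^k)$ elements.*

*Proof.* Take a model, and call a set *relevant* if it is the extension of a subconcept or the complement of one. Let $\Delta'$ contain an element of $C_0^{\mathcal I}$ and one element of each nonempty intersection of at most $k$ relevant sets.

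For $d\in\Delta'$, the literals of $f_{d,R}$ with relevant sets form a solvable demand. Its restriction to $\Delta'$ keeps all faces of size at most $k$, so it is solved by some valuation on $\Delta'$. With these valuations, induction shows that each subconcept $C$ has extension $C^{\mathcal I}\cap\Delta'$. ∎

It remains to certify that a demand is solvable. We first strengthen a solution twice, so that it also excludes approximate instances of the laws. We then show that a polynomial fragment of the strengthened solution yields an ordinary one.

**Definition 5 (Ternary valuations).** A *ternary literal* on $S$ is a triple $(Q,\beta,\xi)$ with $\beta\in\{0,1\}$ and $\xi:S\to\{0,\frac12,1\}$. Its opposite is $(\bar Q,1-\beta,1-\xi)$. A family $(Q_v,\beta_v,\xi_v)_v$ is an instance of a law if, for every edge $e$:

- some $v\in e$ has $\beta_v=0$;
- for each $x\in S$, some $v\in e$ has $\xi_v(x)=0$, or two distinct variables of $e$ have value $\frac12$ at $x$.

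*Ternary valuations* are then defined as in Definition 3.

By (M), ternary valuations are upward closed in $(\beta,\xi)$.

**Lemma 4.** *If $(Q_p,X_p)_{p\in J}$ is solvable on $S$, then some ternary valuation on $S$ contains every $(Q_p,0,X_p)$.*

*Proof.* We replace each point by an infinite fibre and read $\frac12$ as a generic subset of that fibre.

Let $\Omega$ be the set of nonempty subsets of $\mathbb Q$ of size at most $k$, and let $Z=\{*\}\cup(S\times\Omega)$. The *size* of $(x,\sigma)$ is $|\sigma|$, and $*$ has size $0$. For finite $F\subseteq\mathbb Q$, let $\pi_F$ fix $*$ and send $(x,\sigma)$ to $(x,\sigma\cap F)$, or to $*$ if $\sigma\cap F=\emptyset$. Let $Z_F$ be its finite range. The group $\Gamma$ of order automorphisms of $\mathbb Q$ acts on $Z$. Put

$$X_{p,t}=\{(x,\sigma):x\in X_p,\ t\in\sigma\}.$$

Call $F$ a *$j$-support* of $G\subseteq Z$ if $G(z)=G(\pi_Fz)$ whenever $\pi_Fz$ has size at most $j$. Finite supersets of $j$-supports are $j$-supports. Hence the sets with a $j$-support form a Boolean algebra $\mathcal B_j$, and

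$$\mathcal B_k\subseteq\dots\subseteq\mathcal B_0\subseteq\mathcal B_{-1}=2^Z .$$

We construct $\Gamma$-invariant valuations $\phi_j$ on $\mathcal B_j$ that contain all $(Q_p,X_{p,t})$ and are *Borel*: each set $\{G:(Q,G)\in\phi_j\}$ is Borel in $2^Z$.

*Step 1: the valuation $\phi_k$.* Repeat each literal of the demand once for every $t\in F$. A nonempty face $\{(p_i,t_i)\}_i$ of size at most $k$, witnessed by $x$, is also a face of the demand $(Q_p,X_{p,t}\cap Z_F)_{p\in J,t\in F}$, witnessed by $(x,\{t_i\}_i)$. So the latter demand is solvable on $Z_F$. For $F'\subseteq F$, the image of a solution under $\pi_{F'}$ solves the demand for $F'$.

We now extract indiscernibles, as in [5]. Identify sets $Z_F$ with equal $|F|$ through order isomorphisms. By Ramsey's theorem [15], there are arbitrarily large $F$ with a solution whose images under $\pi_{F'}$ depend only on $|F'|$. König's lemma then gives one solution for each cardinality, all compatible under these maps. Since $\mathcal B_k$ consists of the sets $\pi_F^{-1}Y$, they define an invariant valuation $\phi_k$. It is Borel because $\mathcal B_k$ is countable.

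*Step 2: from $\phi_j$ to $\phi_{j-1}$.* Order the points of size $j$ lexicographically, using a fixed order on $S$. This order is $\Gamma$-invariant.

Let $F$ be a $(j-1)$-support of $G$, and let $u_1<\dots<u_l$ be the points of size $j$ in $Z_F$. For finite sets $W_1,\dots,W_l\supseteq F$, the fibres $\pi_{W_i}^{-1}(u_i)$ are pairwise disjoint. Obtain $G[\vec W]$ from $G$ by giving it the constant value $G(u_i)$ on the $i$-th fibre, for each $i$.

The set $W=F\cup\bigcup_iW_i$ is a $j$-support of $G[\vec W]$. Indeed, let $\pi_Wz$ have size at most $j$. If $\pi_Fz$ has size less than $j$, then $z$ and $\pi_Wz$ lie in none of the fibres, and both have value $G(\pi_Fz)$. Otherwise $\pi_Wz=\pi_Fz=u_i$ for some $i$, and both points lie in the $i$-th fibre.

As $W_i$ grows, its fibre shrinks. So $G[\vec W]$ increases if $G(u_i)=0$ and decreases if $G(u_i)=1$. The truth value of $(Q,G[\vec W])$ is therefore monotone in each $W_i$, in a fixed direction. Hence the iterated limit

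$$\phi_{j-1}(Q,G)=\lim_{W_1}\cdots\lim_{W_l}\ \phi_j(Q,G[\vec W])$$

exists, each limit being taken along inclusion.

The limit does not depend on $F$. Enlarging $F$ only adds points $u$ for which $\pi_Fu$ has size less than $j$, and $G$ is already constant on their fibres. Similarly, if $F$ is a $j$-support then $G[\vec W]=G$, so $\phi_{j-1}$ extends $\phi_j$.

For fixed $F$ and $\vec W$, the map $G\mapsto G[\vec W]$ preserves Boolean operations. For finitely many literals, we can take a common $F$ and choose $W_1,W_2,\dots$ successively so that all their limit values are attained. Thus $\phi_{j-1}$ is a valuation.

It is invariant by construction. It is Borel because the sets with $(j-1)$-support $F$ form a closed subset of $2^Z$, the maps $G\mapsto G[\vec W]$ are continuous, and there are countably many choices of $F$ and $\vec W$.

*Step 3: generic values.* Let $\mathcal G(\beta,\xi)$ be the compact space of all $G\subseteq Z$ with $G(*)=\beta$ and with $G(x,\sigma)=\xi(x)$ whenever $\xi(x)\ne\frac12$.

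We use the topological zero–one law [8, Theorem 8.46]. It states that if a group of homeomorphisms of a Baire space can move any nonempty open set to meet any other, then every invariant set with the Baire property is meagre or comeagre. Here $\Gamma$ satisfies the hypothesis on $\mathcal G(\beta,\xi)$, since it can move any finite subset of $\mathbb Q$ off any other.

Put $(Q,\beta,\xi)$ in $g$ iff $(Q,G)\in\phi_{-1}$ for comeagrely many $G\in\mathcal G(\beta,\xi)$. Complementation is a homeomorphism onto $\mathcal G(1-\beta,1-\xi)$, so $g$ contains exactly one of any two opposites. It contains $(Q_p,0,X_p)$ because $X_p\times\Omega\supseteq X_{p,t}$.

Suppose $g$ contained an instance $(Q_v,\beta_v,\xi_v)_v$. Consider the tuples $(G_v)\in\prod_v\mathcal G(\beta_v,\xi_v)$ in which each point $(x,\sigma)$ belongs to at most one $G_v$ with $\xi_v(x)=\frac12$. They form a product of nonempty finite sets, whose projection onto each $\mathcal G(\beta_v,\xi_v)$ is continuous and open. Preimages of comeagre sets under such maps are comeagre. So some tuple has $(Q_v,G_v)\in\phi_{-1}$ for all $v$. By Definition 5 this tuple is an instance, a contradiction. ∎

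The second strengthening gives every edge with at least three variables one unit of slack. Put $\varepsilon_e=1$ if $|e|\ge3$, and $\varepsilon_e=0$ otherwise.

**Definition 6 (Graded valuations).** A *graded literal* is a triple $(Q,\beta,h)$ with $\beta\in\{0,1\}$ and $h:S\to\{-k,\dots,k\}$. Its opposite is $(\bar Q,1-\beta,-h)$. A family $(Q_v,\beta_v,h_v)_v$ is an instance of a law if, for every edge $e$:

- some $v\in e$ has $\beta_v=0$;
- for each $x\in S$, there are distinct $v,w\in e$ with $h_v(x)+h_w(x)\le\varepsilon_e$.

*Graded valuations* are then defined as in Definition 3. Given a demand, let $h_p$ equal $k$ on $X_p$ and $-k$ elsewhere.

**Lemma 5.** *If $(Q_p,X_p)_{p\in J}$ is solvable on $S$, then some graded valuation on $S$ contains every $(Q_p,0,h_p)$.*

*Proof.* Let $\Theta$ be the set of subsets of $\mathbb N$ of size at most $k$. For $\tau:S\to\mathbb N$, put

$$Y_{p,\tau}=\{(x,\sigma)\in S\times\Theta:x\in X_p,\ \tau(x)\in\sigma\}.$$

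Restrict $\sigma$ and the values of $\tau$ to $\{0,\dots,n\}$. As in Step 1 above, the literals $(Q_p,Y_{p,\tau})$ then form a solvable demand, and Lemma 4 gives a ternary valuation $g_n$.

Fix a nonprincipal ultrafilter on $\mathbb N$. Put a ternary literal on $S\times\Theta$ in $g$ iff its restriction lies in $g_n$ for almost all $n$. Restriction preserves opposites and instances, so $g$ is a ternary valuation containing all $(Q_p,0,Y_{p,\tau})$.

Given $h$ and intervals $I_x=[a_x,b_x)\subseteq\mathbb N$ for $x\in S$, define

$$\xi(x,\sigma)=\begin{cases}1&\text{if }h(x)>0\text{ and }|\sigma\cap I_x|>k-h(x),\\0&\text{if }h(x)<0\text{ and }|\sigma\cap I_x|>k+h(x),\\ \frac12&\text{otherwise.}\end{cases}$$

The truth value of $(Q,\beta,\xi)$ in $g$ is monotone in each endpoint, in a direction fixed by $h$. Enumerate $S$ as $x_1,\dots,x_l$, and give $(Q,\beta,h)$ the truth value

$$\lim_{a_{x_1}\to\infty}\lim_{b_{x_1}\to\infty}\cdots\lim_{a_{x_l}\to\infty}\lim_{b_{x_l}\to\infty}g(Q,\beta,\xi).$$

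Replacing $h$ by $-h$ replaces $\xi$ by $1-\xi$, so exactly one of any two opposites is true. For $h=h_p$ and nonempty intervals, we have $\xi\ge Y_{p,\tau}$ with $\tau(x)=a_x$. Hence $(Q_p,0,h_p)$ is true.

Suppose all literals of an instance $(Q_v,\beta_v,h_v)_v$ are true. For $x=x_1,x_2,\dots$ in turn, choose intervals $I_x^v$ with endpoints large enough to retain the limit values, in this order:

1. the left endpoints for the variables with $h_v(x)\le0$;
2. pairwise disjoint intervals further to the right, for the variables with $h_v(x)>0$;
3. the remaining right endpoints, beyond all these intervals.

We obtain literals $(Q_v,\beta_v,\xi_v)\in g$, and we show that they form an instance.

Fix an edge $e$ and a point $(x,\sigma)$. Take distinct $v,w\in e$ with $h_v(x)+h_w(x)\le\varepsilon_e$ and $h_v(x)\le h_w(x)$. Then $h_v(x)\le0$, so $\xi_v(x,\sigma)\le\frac12$. We are done unless all other variables of $e$ have value $1$ at $(x,\sigma)$. In that case their intervals are pairwise disjoint, lie in $I_x^v$, and each meet $\sigma$. Therefore

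$$|\sigma\cap I_x^v|\ge|\sigma\cap I_x^w|+\varepsilon_e>k-h_w(x)+\varepsilon_e\ge k+h_v(x).$$

Since $|\sigma|\le k$, this forces $h_v(x)<0$, and so $\xi_v(x,\sigma)=0$. Thus $g$ contains an instance, a contradiction. ∎

**Definition 7 (Certificates).** Let $P$ be a demand on $S$. The *rank* of a function on $S$ is the least number of sets $X_p$ such that membership in them determines its value, or $\infty$ if there are no such sets. For $t=1,\dots,2k$, define constants by

$$d_t=1+r\sum_{i<t}s_i,\qquad c_{t,0}=0,\qquad c_{t,j+1}=r\,c_{t,j}+d_t,\qquad s_t=c_{t,3},$$

and put $s=\sum_ts_t$. A *certificate* for $P$ is a set $\gamma$ of graded literals $(Q,\beta,h)$ with $h$ of rank at most $s$. It must contain exactly one of any two opposite literals of this kind, every $(Q_p,0,h_p)$, and no instance of a law.

There are at most $(|J|+1)^s(2k+1)^{2^s}$ such functions $h$, and an instance has at most $r$ members. So a certificate can be guessed and checked in polynomial time.

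**Lemma 6 (Soundness and completeness).** *A demand on $S$ containing $(\exists,S)$ and $(\forall,S)$ is solvable iff it has a certificate.*

*Proof.* "$\Longrightarrow$". Restrict the valuation of Lemma 5.

"$\Longleftarrow$". Let $\gamma$ be a certificate and fix $o\in S$. We evaluate an arbitrary $X\subseteq S$ by approximating it and its complement alternately.

*Plays and values.* For $1\le t\le2k$, let $N_t(X)$ be whichever of $X$ and $S\setminus X$ omits $o$ if $t$ is odd, and whichever contains $o$ if $t$ is even. A *play* for $X$ is a sequence $M=(M_1,\dots,M_t)$, $0\le t\le2k$, of *moves* $M_i\subseteq N_i(X)$ of rank at most $s_i$. The plays for $X$ and $S\setminus X$ are the same.

Move $i$ has *level* $k+1-\lceil i/2\rceil$. It is *positive* if $N_i(X)=X$, and *negative* otherwise. Each level has one move of each sign.

We define $\operatorname{val}(X,M)\subseteq\{\exists,\forall\}$ by downward induction on the length of $M$. For length $2k$, let $|h(x)|$ be the greatest level of a move containing $x$, or $0$ if there is none. Give $h(x)$ the sign of that move. Then $h$ has rank at most $s$, and we put

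$$\operatorname{val}(X,M)=\{Q:(Q,X(o),h)\in\gamma\}.$$

Now let $M$ have length $t-1$, and let $N=N_t(X)$. The *height* of a next move $A$ is $|\operatorname{val}(N,MA)|\in\{0,1,2\}$. A move of height $\eta$ is *admissible* if its rank is at most $c_{t,\eta}$. The empty move is admissible. Fix an admissible move $O=O(N,M)$ of greatest height, and put $\operatorname{val}(X,M)=\operatorname{val}(X,MO)$. By induction,

$$Q\in\operatorname{val}(X,M)\iff\bar Q\notin\operatorname{val}(S\setminus X,M).\tag{2}$$

*Coherence.* Consider an instance $(Q_v,X_v)_v$ of a law without one-element edges, and plays $M^v$ for $X_v$ of a common length. Call the plays *coherent* if, for every edge $e$ and $v\in e$, each negative move of $M^v$, of level $j$ say, satisfies:

- if $e=\{v,w\}$, it contains the positive move of $M^w$ of level $j$;
- if $|e|\ge3$, it contains every point that lies, for each $w\in e-v$, in a positive move of $M^w$ of level greater than $j$.

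In the first case, the move of $w$ comes no later than that of $v$. Indeed, if the negative move of $v$ has odd index, then $o\in X_v$. So $o\notin X_w$, and the move of $w$ with that index is positive.

We prove the following statement for $t=2k,\dots,0$.

> $(H_t)$ No such instance has coherent plays of length $t$ with $Q_v\in\operatorname{val}(X_v,M^v)$ for all $v$.

For $t=2k$, it suffices to show that the associated graded literals form an instance. The condition on $\beta_v=X_v(o)$ is clear. Given $e$ and $x$, choose $v\in e$ with $x\notin X_v$, so that $h_v(x)\le0$. Let $j$ be the least of the values $h_w(x)$, $w\in e-v$. If $j\le\varepsilon_e$, we are done. Otherwise coherence puts $x$ in the negative move of $v$ of level $j-\varepsilon_e$, so $h_v(x)+j\le\varepsilon_e$.

*Two consequences of $(H_t)$.* Applying $(H_t)$ to (M) and using (2) gives:

**(a)** Let $X\subseteq N$, and let $M,M'$ be plays of length $t$ for $X$ and $S\setminus N$ that are coherent for a two-element edge. Then $\operatorname{val}(X,M)\subseteq\operatorname{val}(N,M')$.

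**(b)** Let $M$ have length $t-1$, let $N=N_t(X)$, and let $O=O(N,M)$ have height $\eta$. If $O\subseteq A\subseteq N$ and $A$ has rank at most $c_{t,\eta+1}$, then $\operatorname{val}(X,MA)=\operatorname{val}(X,M)$.

For (b), note that (a) gives $\operatorname{val}(N,MO)\subseteq\operatorname{val}(N,MA)$. If the inclusion were strict, $A$ would be admissible and higher than $O$. So equality holds, and (2) transfers it to $X$.

*From $(H_t)$ to $(H_{t-1})$.* We extend coherent plays of length $t-1$ to coherent plays of length $t$ with the same values. Let $O_v=O(N_t(X_v),M^v)$ have height $\eta_v$. If move $t$ is positive for $v$, play $O_v$.

Suppose it is negative, and put $N=S\setminus X_v$. Let $W$ be the set of $w$ such that $\{v,w\}$ is an edge and move $t$ is positive for $w$. Coherence requires the move to contain the sets $O_w$, $w\in W$, and a set $D$ that is a Boolean combination of earlier moves. All these sets lie in $N$, and $D$ has rank at most $d_t$.

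For $w\in W$, (a) gives

$$\operatorname{val}(X_w,M^wO_w)\subseteq\operatorname{val}(N,M^vO_w).$$

So $O_w$ is an admissible move for $v$ of height at least $\eta_w$, and hence $\eta_w\le\eta_v$. It follows that $O_v\cup D\cup\bigcup_{w\in W}O_w$ has rank at most $r\,c_{t,\eta_v}+d_t=c_{t,\eta_v+1}$. By (b), playing this set preserves the value. This proves $(H_{t-1})$.

*The solution.* Let $f$ consist of the literals $(Q,X)$ such that $Q$ belongs to the value of $X$ at the empty play. By (2), $f$ contains exactly one of any two opposites.

For $X=X_p$, play $O\cup X_p$ at positive moves and $O$ at negative moves. By (b), the value never changes. The final function satisfies $h\ge h_p$. So $(Q_p,X_p(o),h)\in\gamma$, since its opposite would form an instance of (M) with $(Q_p,0,h_p)$. Thus $f$ contains the demand.

By $(H_0)$, $f$ contains no instance of a law without one-element edges. An instance of any other law contains a literal $(Q,\emptyset)$, whose opposite is in the demand. So $f$ is a valuation. ∎

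**Theorem 1.** *Let $\Lambda$ be a finite set of laws containing (M), of width at most $k$. Then satisfiable inputs of size $n$ have models with $O(n^k)$ elements, and concept satisfiability in $\mathcal{ALC}_\Lambda$ with general TBoxes is in NP. It is NP-complete if $\top$ is satisfiable with respect to the empty TBox.*

*Proof.* By Lemma 3, we may guess a domain of size $O(n^k)$ and the extensions of all subconcepts. Check the Boolean constructors, the TBox and the nonemptiness of $C_0$.

For each element $d$ and each role $R$ of the input, form a demand. For every subconcept $QR.C$, it contains $(Q,C^{\mathcal I})$ if $d\in(QR.C)^{\mathcal I}$, and the opposite literal otherwise. The guess comes from a model iff all these demands are solvable.

A valuation on $S$ that omits $(\bar Q,S)$ contains $(Q,\emptyset)$, so it consists of all literals with quantifier $Q$. That set is a valuation iff no law has only $Q$-variables, so these two candidate solutions can be tested directly. For all other solutions, add $(\exists,S)$ and $(\forall,S)$ to the demand and use Lemma 6.

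If $\top$ is satisfiable, taking images gives a valuation on one point. A concept without restrictions is then satisfiable iff it is propositionally satisfiable, which gives NP-hardness. ∎

## 5 Reasoning under laws of infinite width

In this section $\Lambda$ has infinite width. We build a TBox of size $2^{O(m)}n^{O(1)}$ in which an element can require another element to carry a prescribed word of $m$ digits, each of $\lceil\log_2n\rceil$ bits. The TBox offers all derivation trees of a certain shape. Every tree enforces the requirement, and infinite width guarantees that at least one tree can be satisfied. Put $b=3r$.

**Definition 8 (Steps).** Let $\emptyset\ne U\subseteq\{\exists,\forall\}$. A *step* for $U$ has at most $b$ *children*, numbered $1,2,\dots$. Child $j$ has a nonempty set $U_j$ of quantifiers and is declared *inner*, *large* or *small*. For each nonempty $U'\subseteq U$, the step also has a separate copy of a law of $\Lambda$, whose variables are labelled *head*, *self*, *side*, or by a child. We require:

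- **(S1)** a head $v$ has $\bar Q_v\in U'$, a self variable has $Q_v\in U\setminus U'$, and a variable labelled $j$ has $Q_v\in U_j$;
- **(S2)** every edge contains a side variable, or both a head and a self variable, or an inner child, or a large child together with a different child.

There are finitely many steps. We arrange them in a forest whose nodes $\nu$ carry a set $U_\nu$ of quantifiers and a set $I_\nu\subseteq\{1,\dots,m\}$ of digit positions. There is one root for each nonempty $U$, with $I_\nu=\{1,\dots,m\}$.

A node is *terminal* if $|I_\nu|\le b$. A nonterminal node of depth less than $3m$ has a successor $\nu\tau j$ for every step $\tau$ for $U_\nu$ and every child $j$ of $\tau$. This successor carries $U_j$ and the following positions:

- all of $I_\nu$, if $j$ is inner;
- $I_\nu$ without its $j$-th smallest element, if $j$ is large;
- the $b$ smallest elements of $I_\nu$, if $j$ is small.

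A large child and any different child together cover $I_\nu$. The forest has $2^{O(m)}$ nodes.

We use a concept name $\mathsf{Act}$ for *active* elements, a name $A_\nu$ for each node, and a name $B_v$ for each side variable of each step at each node. Further names are bits, which give every element an *own word* and an *$R$-word* for each $R\in\{R_1,R_2\}$.

For an assignment $a$ of digits to the positions in $I$, let $\mathsf{Own}_I^a$ and $\mathsf{Next}_I^{R,a}$ be the Boolean concepts saying that the own word, respectively the $R$-word, agrees with $a$ on $I$. Put

$$C_\nu^a=A_\nu\sqcap(\neg\mathsf{Act}\sqcup\mathsf{Own}_{I_\nu}^a).$$

For terminal and nonterminal nodes respectively, define

$$\Phi_\nu^R=\mathop{\sqcap}_a\Big(\neg\mathsf{Next}_{I_\nu}^{R,a}\sqcup\mathop{\sqcap}_{Q\in U_\nu}QR.C_\nu^a\Big),\qquad \Phi_\nu^R=\bigsqcup_\tau\Big(\mathop{\sqcap}_j\Phi_{\nu\tau j}^R\sqcap\mathop{\sqcap}_{v\text{ side in }\tau}Q_vR.B_v\Big).$$

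The second concept is $\bot$ at depth $3m$. The first has at most $(2n)^b$ conjuncts. The TBox $\mathcal O_{m,n}$ has the following axioms.

- **(T1)** $B_v\sqsubseteq\neg\mathsf{Act}$, for every name $B_v$.
- **(T2)** $\mathop{\sqcap}_{v\in e}D_v\sqsubseteq\bot$, for every edge $e$ of every step $\tau$ at a node $\nu$. Here $D_v$ is $\neg A_\nu$ for a head, $A_\nu$ for a self variable, $B_v$ for a side variable, and $A_{\nu\tau j}$ for label $j$.
- **(T3)** $\mathsf{Act}\sqsubseteq\bigsqcup_{\nu\text{ root}}\bigsqcup_{Q\in U_\nu}\big(\Phi_\nu^R\sqcap\bar QR.(\neg A_\nu\sqcup\mathsf{Act})\big)$, for $R\in\{R_1,R_2\}$.

It can be constructed in time $2^{O(m)}n^{O(1)}$.

**Lemma 7.** *In an interpretation satisfying $\mathcal O_{m,n}$, each $R$-word of an active element is the own word of an active element.*

*Proof.* Let $d$ be active with $R$-word $a$. We show, by induction towards the roots, that if $d$ satisfies $\Phi_\nu^R$ then it satisfies $QR.C_\nu^a$ for all $Q\in U_\nu$. This is immediate for terminal nodes.

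Otherwise take a step $\tau$ whose disjunct holds at $d$. Suppose the set $U'$ of quantifiers for which the claim fails is nonempty. In the law that $\tau$ assigns to $U'$, substitute $\neg C_\nu^a$ for heads, $C_\nu^a$ for self variables, $B_v$ for side variables, and $C_{\nu\tau j}^a$ for label $j$. By (S1) and induction, all the resulting literals belong to $f_{d,R}$.

Hence some element $y$ satisfies all the substituted concepts of some edge. That edge cannot contain both a head and a self variable. By (S2) and (T1), either $y$ is inactive or its own word agrees with $a$ on all of $I_\nu$. So $C_\nu^a$ and $A_\nu$ agree at $y$, and $y$ violates (T2). This proves the claim.

By (T3), $d$ now satisfies $QR.C_\nu^a\sqcap\bar QR.(\neg A_\nu\sqcup\mathsf{Act})$ for some root $\nu$ and some $Q$. By (M), the two fillers have a common element. It is active and has own word $a$. ∎

For the converse, suppose the names $A_\nu$ and $B_v$ are interpreted in a set carrying a valuation $f$. Call a terminal node *good* if $(Q,A_\nu)\in f$ for all $Q\in U_\nu$. Call a nonterminal node *good* if, for some step at it, all successors for that step are good and all its side literals $(Q_v,B_v)$ belong to $f$.

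**Lemma 8.** *For every $m$, there are a finite set $T$, a point $x\in T$, a valuation $f$ on $T$, and an interpretation of the names $A_\nu,B_v$ in $T$ with the following properties. Axioms (T1) and (T2) hold with $\mathsf{Act}=\{x\}$. Some root $\nu$ is good and has $(\bar Q,(T\setminus A_\nu)+x)\in f$ for all $Q\in U_\nu$.*

*Proof.* *A critical point.* Let $K=2r^{3m}$. Take demands $P$ on $S$ and $P'$ on $S'$, with $S\cap S'=\emptyset$, which show that the width exceeds $K$. Their indexwise union is solvable on $S\cup S'$, by taking the image of a solution of $P$. Its restriction to $S'$ is not solvable.

Delete the points of $S$ one by one. We reach a set $T\supseteq S'$ and a point $x\in T\cap S$ such that the restriction $(Q_p,X_p)_p$ to $T$ is solvable, but the restriction to $T-x$ is not. By the choice of $P'$,

$$\text{any family of at most }K\text{ sets }X_p\text{ containing }x\text{ has a common point other than }x.\tag{3}$$

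In a set $f$ of literals, call $(Q,X)\in f$ *pivotal* if $x\in X$ and $(Q,X-x)\notin f$. Choose a solution $f$ on $T$ with the fewest pivotal literals. It has at least one, since otherwise its image under a retraction $T\to T-x$ would be a solution on $T-x$. Let $U(X)$ be the set of $Q$ for which $(Q,X)$ is pivotal, and call $X$ pivotal if $U(X)\ne\emptyset$.

For $X\ni x$, let $\mu(X)$ be the least number of sets $X_p\ni x$ whose intersection lies in $X$, or $\infty$ if there are no such sets. Then

$$x\in Y_1\cap\dots\cap Y_l\subseteq X\quad\Longrightarrow\quad\mu(X)\le\sum_i\mu(Y_i).\tag{4}$$

If $(Q,X)$ is pivotal, so is $(\bar Q,X')$ with $X'=(T\setminus X)+x$. Since $X\cap X'=\{x\}$, (3) gives $\mu(X)+\mu(X')>K$. So some pivotal set $X_0$ has $\mu(X_0)>r^{3m}$.

*Extracting a step.* Let $X$ be pivotal with $\mu(X)>1$. Then $X$ is neither $T$ nor one of the demanded sets. For nonempty $U'\subseteq U(X)$, obtain $f'$ from $f$ by replacing the literals $(Q,X)$, $Q\in U'$, by their opposites.

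The set $f'$ still contains the demand and exactly one of any two opposites. We have removed only literals containing $x$ and added only literals omitting $x$, so $f'$ has fewer pivotal literals. By minimality it is not a valuation, so it contains an instance of a law. In this instance, shrink each literal of $f\cap f'$ to an inclusion-minimal literal of $f\cap f'$ with the same quantifier. Those that still contain $x$ are pivotal in $f$.

Label a variable *head* if its literal is one of the added ones. Otherwise label it *side* if its set omits $x$, and *self* if its set is $X$. The remaining sets, over all choices of $U'$, are at most $b$ distinct pivotal sets $Y_j$. They are the children, with $U_j=U(Y_j)$. Condition (S1) holds.

Declare $j$ inner if $Y_j\subsetneq X$. Otherwise declare it large if $\mu(Y_j)\ge\mu(X)/r$, and small if not. An inner child has $\mu(Y_j)\ge\mu(X)$. It also carries a literal that is minimal in $f$, because no literal on a proper subset of $X$ was removed.

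To check (S2), take an edge without side variables. It has a head, since all its other sets contain $x$. If it has no self variable, the intersection of its children lies in $X$. There is at least one child, because $X\neq T$. By (4), one of the children is inner or large. If it is the only child, it lies in $X$ and is inner. So we have a step for $U(X)$.

*Unfolding.* Assign $X_0$ to the root carrying $U(X_0)$. At each nonterminal node of depth less than $3m$ with an assigned set $X$, use the step just extracted. Assign its sets $Y_j$ to the successors and its side sets to the names $B_v$. Small children are terminal, so a nonterminal node of depth $i$ receives a set with $\mu>r^{3m-i}\ge1$. The extraction therefore always applies.

No branch has three consecutive inner children. They would carry minimal literals of $f$ on three strictly nested sets, two of them with the same quantifier. Each large child removes a digit position, so every branch reaches a terminal node within depth $3m$. All assigned nodes are thus good.

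Interpret $A_\nu$ by the assigned set, and all unused names by $\emptyset$. Side sets omit $x$, which gives (T1). Axiom (T2) holds for used steps because they come from instances. For an unused step, (S2) shows that each edge contains an empty name, or both $A_\nu$ and $\neg A_\nu$. The last assertion of the lemma holds because $(Q,X_0)$ is pivotal for all $Q\in U(X_0)$. ∎

**Theorem 2.** *Let $\Lambda$ be a finite set of laws containing (M), of infinite width. Then concept satisfiability in $\mathcal{ALC}_\Lambda$ with general TBoxes and two roles is hard for $\mathrm{DTIME}(n^{O(\log n)})$ under polynomial-time many-one reductions. Moreover, there are satisfiable inputs of arbitrarily large size $N$ all of whose models have $N^{\Omega(\log N)}$ elements.*

*Proof.* Take $m=O(\log n)$, so that $\mathcal O_{m,n}$ has polynomial size. Let $\rho$ be a ternary relation on words, given by a circuit of size $n^{O(1)}$. Call a set $W$ of words *closed* if each $w\in W$ has $w_1,w_2\in W$ with $\rho(w,w_1,w_2)$.

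Using concept names for the gates, add Boolean axioms saying that the own word, $R_1$-word and $R_2$-word of each active element satisfy $\rho$. Let $C_0$ describe an active element with a given own word $w_0$. We claim that $C_0$ is satisfiable iff $w_0$ lies in a closed set.

"$\Longrightarrow$". By Lemma 7, the own words of the active elements of a model form a closed set.

"$\Longleftarrow$". Let $W\ni w_0$ be closed, and take $T,x,f$ from Lemma 8. Use the disjoint union of $T-x$ and $W$ as the domain. Each $w\in W$ is active, carries the words $w,w_1,w_2$ and the corresponding gate values, and agrees with $x$ on all names $A_\nu$ and $B_v$. So (T1) and (T2) hold.

Let $f_{w,R_i}$ be the image of $f$ under the map that fixes $T-x$ and sends $x$ to $w_i$. Take all other valuations to be arbitrary images of $f$. Under that map, the preimage of $C_\nu^{w_i}$ is $A_\nu$, the preimage of $B_v$ is $B_v$, and the preimage of $\neg A_\nu\sqcup\mathsf{Act}$ is $(T\setminus A_\nu)+x$. Hence $w$ satisfies $\Phi_\nu^{R_i}$ for every good node $\nu$, and (T3) holds. This proves the claim.

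Every language in $\mathrm{DTIME}(n^{O(\log n)})$ is decided by an alternating machine in space $O(\log^2n)$ [4]. We may assume that it halts on every branch and that each configuration has at most two successors. For an input of length $n$, code configurations as words. Let $\rho(w,w_1,w_2)$ hold in the following cases:

- $w$ is universal and its set of successors is $\{w_1,w_2\}$;
- $w$ is existential and $w_1=w_2$ is a successor;
- $w$ is accepting and $w_1=w_2=w$.

A circuit for $\rho$ can be computed in polynomial time [14]. The machine accepts iff its initial configuration lies in a closed set. This gives the reduction.

For the size bound, take $m=\lceil\log_2n\rceil$, and let $\rho$ say that $w_1=w_2=w+1$ modulo the number of words. The input is satisfiable and has size $n^{O(1)}$. Every model has at least $n^{\log_2n}$ active elements. ∎

The classification follows from Theorems 1 and 2.

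**Corollary 1.** *Let $\Lambda$ be a finite set of laws containing (M), and consider concept satisfiability in $\mathcal{ALC}_\Lambda$ with general TBoxes and at least two roles.*

1. *Satisfiable inputs always have models with polynomially many elements iff $\Lambda$ has finite width. In that case the problem is in NP.*
2. *If $\mathrm{DTIME}(n^{O(\log n)})\not\subseteq\mathrm{PSPACE}$, then the problem is in PSPACE iff it is in NP iff $\Lambda$ has finite width. If also $\mathrm{NP}\neq\mathrm{PSPACE}$, it is never PSPACE-complete.*

The second role matters. Laws can force each role to be a total function, and their width is then infinite. With only one such role, satisfiability is in PSPACE, by guessing a path of types that ends in a cycle.

## 6 Conclusion

The search in [3] for a polynomial-space weakening of $\mathcal{ALC}$ has a uniform answer for finite monotone sets of one-step laws on single roles. Laws of finite width give NP. All others encode deterministic time $n^{O(\log n)}$ as soon as two roles are available.

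Our lower bound falls short of EXPTIME-hardness, because the trees of Section 5 may be exponential in the number of digits they transmit. We leave open whether infinite width always gives EXPTIME-hardness. Width is a semantic criterion, and we give no algorithm for computing it from the laws.
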